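# Optimal Small Models for Boolean Separation Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean separation logic (BSL) is a quantifier-free logic with separating conjunction, conjunction, disjunction, guarded negation, and built-in singly-linked, doubly-linked, and nested lists. We show that a satisfiable BSL formula with $r_S,r_D,r_N$ root variables of these three sorts has a model with at most $3r_S+\lfloor 8r_D/3\rfloor+5r_N$ allocated locations, however many other variables it has. None of the three coefficients can be lowered. If the formula has $v_S,v_D,v_N$ variables in all, then $1+2v_S+\lfloor 13v_D/8\rfloor+2v_N$ locations suffice, and this is the exact worst case for every triple. In particular, the bound of Dacík, Rogalewicz, Vojnar, and Zuleger, which has $3/2$ in place of $13/8$, fails for doubly-linked lists. We also refute their conjecture that one heap chunk per root variable suffices: for singly-linked lists and $r\ge3$ roots, the worst case is exactly $2r$ chunks. Our constants refer to the sorted memory model and the list semantics of their SMT encoding.

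## 1 Introduction

Separation logic (SL) [10] describes linked data structures by combining predicates over disjoint parts of the memory. A common way to decide one of its fragments is to bound the size of the models that need to be considered and leave the search to an SMT solver. A loose bound inflates the encoding. A bound that is too small makes the solver miss models and hence accept invalid entailments.

Dacík, Rogalewicz, Vojnar, and Zuleger [4] applied this method to *boolean separation logic* (BSL), which has predicates for singly-linked lists (SLLs), doubly-linked lists (DLLs), and nested lists (NLLs). Their procedure rests on the claim [4, Thm. 2] that a satisfiable formula with $v_S,v_D,v_N$ variables of the three sorts has a model with at most

$$1+2v_S+\lfloor 3v_D/2\rfloor+2v_N \tag{1}$$

locations. They obtain (1) by cutting a heap into indivisible pieces, called *chunks*, and shortening each piece. They conjecture that the number of chunks can be reduced to the number of *roots* of the formula, that is, of variables at which a spatial atom starts.

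In this paper, we bound the size of the heap in terms of the roots alone and determine the optimal coefficients.

*Contributions.* Let $r_S,r_D,r_N$ be the numbers of distinct roots of each sort. The table shows what the variables of each sort contribute to the bounds of Theorem 1. The location bounds have one further location for $\mathsf{nil}$.

| | SLL | DLL | NLL |
|---|---|---|---|
| Locations, claimed in [4] | $2v_S$ | $\lfloor 3v_D/2\rfloor$ | $2v_N$ |
| Locations, this paper | $v_S+r_S$ | $v_D+\lfloor 5r_D/8\rfloor$ | $v_N+\min(v_N,2r_N)$ |
| Allocated locations, this paper | $3r_S$ | $\lfloor 8r_D/3\rfloor$ | $5r_N$ |

Our location bound is at most (1) whenever $r_D\le 4v_D/5$. It cannot be at most (1) in all cases, because we give a satisfiable formula with five DLL variables that needs nine locations, while (1) allows eight.

Theorem 2 shows that no coefficient of $r_S$, $r_D$, or $r_N$ in the table can be lowered, and it gives the exact replacement for (1). Theorem 3 refutes the conjecture on chunks and proves the optimal version of it for SLLs. As a consequence of the heap bound, satisfiability is in $\mathsf{NP}$ for formulae with logarithmically many roots, with no restriction on the connectives (Theorem 4).

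*Related work.* Small models for quantifier-free SL without inductive predicates go back to [3]. The idea of shortening a list to length two appears in [1]. An SMT translation based on small models is developed in [6], and chunks come from strong-separation logic [9]. The work closest to ours is [4], and our Lemma 2 plays the role of its homomorphism lemma. Our count of shared locations adapts an observation from shape analysis: the number of shared nodes in singly-linked heaps is bounded by the number of variables [7].

Demri, Lozes, and Mansutti [5] prove a small-heap property for SLLs with unguarded negation. No bound in terms of roots is possible there, since the formulae $\mathsf{sls}(x,y_i)*\mathsf{true}$ place arbitrarily many variables on a list with one root. Guarded SL with a class of user-defined predicates is decidable in doubly exponential time [8]. An extension of the solver of [4] to user-defined predicates is reported in [2], which states no model bounds. We know of no earlier correction of (1) or answer to the conjecture.

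## 2 Preliminaries

*Partial functions.* We use $\mathrm{dom}(f)$ and $\mathrm{img}(f)$ for the domain and image of $f$, $f|_A$ for its restriction to $A$, and $f\uplus g$ for the union of functions with disjoint domains.

*Walks and lists.* The *walk* from $a$ along a partial function $f$ is the sequence $a,f(a),f(f(a)),\dots$, continued as long as it is defined. If it visits $b$, the part strictly before the first visit is the *list from $a$ to $b$*, and we say that this list *ends at* $b$. The list is determined by $a$ and $b$, has no repetitions, and does not contain $b$. It is empty iff $a=b$.

## 3 Separation Logic

*Syntax.* Each variable has a sort $S$, $D$, or $N$. The constant $\mathsf{nil}$ may stand in place of any variable and is counted neither as a variable nor as a root. The *spatial atoms* are

$$x^S\mapsto\langle \mathsf n{:}\,y\rangle,\qquad x^D\mapsto\langle \mathsf n{:}\,y,\mathsf p{:}\,z\rangle,\qquad x^N\mapsto\langle \mathsf n{:}\,y,\mathsf t{:}\,z\rangle,$$

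$$\mathsf{sls}(x^S,y^S),\qquad \mathsf{dls}(x^D,y^D,x'^D,y'^D),\qquad \mathsf{nls}(x^N,y^N,z^S).$$

In each of them, $x$ is the *root*. We shorten the first to $x\mapsto y$. Formulae are built from spatial atoms and the pure atoms $x=y$ and $x\ne y$ using $*$, $\land$, $\lor$, and the guarded negation $\varphi\land\neg\psi$.

*Memory model.* We use the sorted memory of [4, Sect. 5.1]. There are infinitely many locations of each sort and a location $\mathsf{nil}$ that is never allocated. A *stack* $s$ maps $\mathsf{nil}$ to itself and each variable in its domain to $\mathsf{nil}$ or to a location of the variable's sort.

A *heap* $h$ assigns records to finitely many locations, which we call its *cells*. An $S$-cell has the field $\mathsf n$, a $D$-cell has $\mathsf n$ and $\mathsf p$, and an $N$-cell has $\mathsf n$ and $\mathsf t$. The value $h(c,\mathsf f)$ of a field may be any location. The set $\mathsf{locs}(s,h)$ consists of $\mathrm{img}(s)$, the cells, and the values of their fields.

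*Semantics.* A pure atom holds if the heap is empty and the stack satisfies the (dis)equality. A points-to atom holds if the heap is exactly the described cell. The formula $\varphi*\psi$ holds if $h=h_1\uplus h_2$ with $h_1$ satisfying $\varphi$ and $h_2$ satisfying $\psi$. The boolean connectives are classical. The list predicates have the following meaning.

- $\mathsf{sls}(x,y)$: the cells form an $\mathsf n$-list of $S$-cells from $s(x)$ to $s(y)$.
- $\mathsf{dls}(x,y,x',y')$: either the heap is empty, $s(x)=s(y)$, and $s(x')=s(y')$; or the cells form a non-empty $\mathsf n$-list $c_1,\dots,c_k$ of $D$-cells from $s(x)$ to $s(y)$ with $c_k=s(x')$, $h(c_{i+1},\mathsf p)=c_i$ for $i<k$, and $h(c_1,\mathsf p)=s(y')\notin\mathrm{dom}(h)$.
- $\mathsf{nls}(x,y,z)$: the cells are partitioned into a $\mathsf t$-list of $N$-cells from $s(x)$ to $s(y)$, the *top list*, and, for each top cell $c$, an $\mathsf n$-list of $S$-cells from $h(c,\mathsf n)$ to $s(z)$, the *inner list* of $c$.

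The clause for $\mathsf{dls}$ follows the text and the SMT encoding of [4]. The recursive rule in [4, Fig. 1] is slightly more permissive. Remark 1 shows that our upper bounds and our counterexample to (1) hold for that rule too.

We borrow two abbreviations from [4]. Each describes the models of its predicate that have at least two cells:

$$\mathsf{sls}_{\ge2}(x,y)\triangleq(\mathsf{sls}(x,y)*x\ne y)\land\neg\,(x\mapsto y),$$

$$\mathsf{nls}_{\ge2}(x,y,z)\triangleq(\mathsf{nls}(x,y,z)*x\ne y)\land\neg\,(x\mapsto\langle\mathsf n{:}\,z,\mathsf t{:}\,y\rangle).$$

## 4 Small-Model Property

Whether a piece of a heap can be shortened depends on the pieces around it. We therefore consider all the ways in which the whole heap can be covered by atoms, and we remove cells only when all these coverings are preserved. The proofs for this section are in Appendix A.

Fix a finite set $X$ of variables, a subset $R\subseteq X$, and a stack $s$ with domain $X\cup\{\mathsf{nil}\}$. Here and in Appendix A, *formulae and atoms have their variables in $X$ and their roots in $R$*, apart from $\mathsf{nil}$. Let $v_\sigma$ and $r_\sigma$ be the numbers of variables of sort $\sigma$ in $X$ and $R$, and let $v=|X|$ and $r=|R|$.

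A location is *named* if it lies in $\mathrm{img}(s)$ and *anonymous* otherwise. A *root cell* is a cell in $s(R)$. We write $h\models\varphi$ for $(s,h)\models\varphi$. Two heaps are *equivalent* if they satisfy the same formulae. A heap is *positive* if it satisfies some formula. It is *minimal* if it is positive and no equivalent heap has fewer cells.

**Definition 1.** A *tile* of $h$ is a pair $(F,\alpha)$ of a non-empty set $F\subseteq\mathrm{dom}(h)$ and a spatial atom $\alpha$ with $h|_F\models\alpha$. A *tiling* of $h$ is a set of tiles whose sets of cells partition $\mathrm{dom}(h)$.

The *first cell* of a tile is the value of its root, so it is a root cell. Every other cell of the tile has a *parent*. This is the preceding cell on its list or, for the first cell of an inner list, the top cell that owns the list.

**Lemma 1.** *A positive heap has a tiling, and every anonymous location in $\mathsf{locs}(s,h)$ is one of its cells.*

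**Lemma 2 (Replacement).** *Let $h=g\uplus u$ and $h'=g\uplus u'$, where $U=\mathrm{dom}(u)$ and $U'=\mathrm{dom}(u')$ are non-empty. Then $h$ and $h'$ are equivalent if the following hold.*

- (A) *Every tiling of $h$ has a tile $(F,\alpha)$ with $U\subseteq F$ and $h'|_{(F\setminus U)\cup U'}\models\alpha$.*
- (B) *Every tiling of $h'$ has a tile $(F,\alpha)$ with $U'\subseteq F$ and $h|_{(F\setminus U')\cup U}\models\alpha$.*

*Singly-linked and nested lists.* A *predecessor* of an $S$-cell $d$ is an $S$- or $N$-cell $c$ with $h(c,\mathsf n)=d$. A predecessor of an $N$-cell $d$ is an $N$-cell $c$ with $h(c,\mathsf t)=d$. An $S$- or $N$-cell is *plain* if it is not a root cell and has exactly one predecessor. The other $S$- and $N$-cells are *junctions*. These notions do not depend on a tiling.

**Lemma 3.** *In a positive heap, all junctions are named. Among the junctions that are not root cells, at most $r_N$ are $N$-cells and at most $r_S+r_N$ are $S$-cells.*

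In a minimal heap, each junction is followed by at most one plain cell.

**Lemma 4.** *Let $h$ be minimal.*

1. *The predecessor of a plain $N$-cell is a junction.*
2. *The predecessor of a plain $S$-cell is a root cell and is not the predecessor of a plain $N$-cell.*

*Doubly-linked lists.* A *link* $c\Rightarrow d$ is a pair of $D$-cells with $h(c,\mathsf n)=d$ and $h(d,\mathsf p)=c$. Each cell has at most one incoming and one outgoing link, so the connected *components* of the link graph are paths and cycles. A link $c\Rightarrow d$ is *rigid* if $c$ is anonymous or $d$ is not a root cell. Deleting the non-rigid links divides each component into *runs*.

**Lemma 5.** *Let $h$ be positive. If $c\Rightarrow d$ is rigid, then $c$ is the parent of $d$ in every tiling. Each run is a path whose first cell is a root cell and whose last cell is named.*

A $D$-cell is *interior* if it is neither first nor last in its run. Suppose that a component is a path with first cell $a$ and last cell $b$. An interior cell of this component is a *blocker* if it equals $h(a,\mathsf p)$ or $h(b,\mathsf n)$. Cyclic components have no blockers. No formula can split the heap at a blocker, but a blocker can prevent several runs from together forming a DLL.

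**Lemma 6.** *Let $h$ be minimal.*

1. *An interior cell that is not a blocker is anonymous, and the next cell of its run is a root cell.*
2. *Blockers are named, and a component with $k$ runs has at most $\min(2,k-1)$ of them.*

Counting the cells that these lemmas allow gives our main result.

**Theorem 1 (Small-model property).** *Every minimal heap $h$ satisfies*

$$|\mathrm{dom}(h)|\le 3r_S+\lfloor 8r_D/3\rfloor+5r_N, \tag{2}$$

$$|\mathsf{locs}(s,h)|\le 1+v+r_S+\lfloor 5r_D/8\rfloor+\min(v_N,2r_N). \tag{3}$$

*Hence every positive heap is equivalent to one that satisfies both bounds, and every satisfiable formula with variables $X$ and roots $R$ has a model that satisfies both.*

Since $r_\sigma\le v_\sigma$, the right-hand side of (3) is at most

$$1+2v_S+\lfloor 13v_D/8\rfloor+2v_N. \tag{4}$$

## 5 Optimality of the Bounds

We say that a formula *needs* $m$ cells if it is satisfiable and all its models have at least $m$ cells, and likewise for locations. We identify variables with their values. In each construction, $\delta$ is the separating conjunction of disequalities saying that its variables and $\mathsf{nil}$ are pairwise distinct. The proofs for this section are in Appendix B.

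*Doubly-linked lists.* Let $\Lambda(x,y,x',y')\triangleq\mathsf{dls}(x,y,x',y')*x\ne y*x\ne x'$, which describes DLLs with at least two cells. Define

$$\begin{aligned}
\Gamma_1&\triangleq\Lambda(a,\mathsf{nil},a',\mathsf{nil}),\\
\Gamma_2&\triangleq\bigl(\Lambda(a,b,a',\mathsf{nil})*\Lambda(b,w,b',a')*\delta\bigr)\land\neg\,\mathsf{dls}(a,w,b',\mathsf{nil}),\\
\Gamma_3&\triangleq(A*B*C*\delta)\land\neg\bigl((\mathsf{dls}(a,c,b',u)*C)\lor(A*\mathsf{dls}(b,w,c',a'))\bigr),
\end{aligned}$$

where $A=\Lambda(a,b,a',u)$, $B=\Lambda(b,c,b',a')$, and $C=\Lambda(c,w,c',b')$. Let $\Gamma_i^+$ result from $\Gamma_i$ by replacing each $\Lambda(x,y,x',y')$ with

$$\Lambda(x,y,x',y')\land\neg\bigvee_{e,f}\bigl(\mathsf{dls}(x,f,e,y')*x\ne f*\mathsf{dls}(f,y,x',e)*f\ne y\bigr), \tag{5}$$

where $e$ and $f$ range over the variables of $\Gamma_i$.

**Lemma 7.** *The formulae $\Gamma_1,\Gamma_2,\Gamma_3$ have $1,2,3$ roots and need $2,5,8$ cells, respectively. The formulae $\Gamma_1^+,\Gamma_2^+,\Gamma_3^+$ have $2,5,8$ variables and need $3,8,13$ cells, respectively.*

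*Example.* Counting $\mathsf{nil}$, the formula $\Gamma_2^+$ needs nine locations, whereas (1) evaluates to eight. Its smallest model is

$$a\Rightarrow\bullet\Rightarrow w\Rightarrow\bullet\Rightarrow a'\Rightarrow b\Rightarrow\bullet\Rightarrow b',\qquad h(a,\mathsf p)=\mathsf{nil},\quad h(b',\mathsf n)=w,$$

where the bullets are anonymous cells. The reduction of [4] shortens the chunk from $a$ to $a'$ to three cells and thereby deallocates the blocker $w$. This makes $\mathsf{dls}(a,w,b',\mathsf{nil})$ true and $\Gamma_2^+$ false.

*Singly-linked and nested lists.* Here we force junctions by requiring several tilings of the same heap.

**Lemma 8.** *For every $r\ge3$, some formula with variables of sort $S$ only and with $r$ roots needs $3r$ cells. Each of its models has at least $2r$ named cells.*

**Lemma 9.** *For every $k\ge2$, some formula with $r_N=k^2+k$, $r_S=k+2$, $r_D=0$, and $v=3k^2+2k+2$ needs $5k^2$ cells.*

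**Theorem 2 (Optimality).**

1. *For all $v_S,v_D,v_N$, some formula with these numbers of variables needs as many locations as (4).*
2. *For all $r_S\notin\{1,2\}$ and all $r_D$, some formula with these numbers of roots and with $r_N=0$ needs as many cells as (2).*
3. *No coefficient of $r_S$, $r_D$, or $r_N$ in (2) or (3) can be lowered, even if a constant is added to the bound.*

*The number of chunks.* In [4], a heap is *atomic* if it is non-empty, satisfies some BSL formula, and cannot be split into two heaps with these two properties. All variables may serve as roots in this definition. The chunks of a model are its maximal atomic sub-heaps. We read the conjecture of [4] as counting each root variable once.

**Theorem 3.** *Let $\varphi$ have variables of sort $S$ only and $r$ roots. Every model of $\varphi$, with its stack restricted to the variables of $\varphi$, is equivalent in the sense of Section 4 to one with at most $2r$ chunks. For every $r\ge3$, there is such a satisfiable $\varphi$ all of whose models have at least $2r$ chunks.*

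## 6 Consequences for Decision Procedures

*Bounds for individual sorts.* The translation of [4] reserves $2v_S$, $\lfloor 3v_D/2\rfloor$, and $2v_N$ locations for the three sorts. The second number is too small by Lemma 7. The first is too small in the presence of NLLs, as the satisfiable formula

$$\bigl(\mathsf{nls}_{\ge2}(x,\mathsf{nil},u)*\mathsf{sls}_{\ge2}(u,\mathsf{nil})\bigr)\land\mathsf{nls}(x,\mathsf{nil},\mathsf{nil})$$

shows. Every inner list of the last atom contains $u$, so there is only one top cell. The first predicate must then contain an $S$-cell. This makes at least three $S$-cells, although $v_S=1$. The following numbers can be reserved instead without losing satisfiability.

**Corollary 1.** *Every satisfiable formula has a model with at most $v_S+r_S+r_N$ locations of sort $S$, at most $v_D+\lfloor5r_D/8\rfloor$ of sort $D$, and at most $v_N+\min(v_N,2r_N)$ of sort $N$.*

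This is proved together with Theorem 1.

*Complexity.* Satisfiability of BSL is $\mathsf{PSPACE}$-hard, and the $\mathsf{NP}$ fragments given in [4, Sect. 5.4] exclude either disjunction or guarded negation. The bound (2) gives a fragment that keeps all connectives.

**Theorem 4.** *Satisfiability of a BSL formula $\varphi$ with $r$ roots is decidable in nondeterministic time $2^{O(r)}|\varphi|^{O(1)}$. For every fixed $c\ge0$, it is $\mathsf{NP}$-complete on formulae with $r\le c\log|\varphi|$.*

*Proof.* Guess a model within the bounds of Theorem 1. It has at most $5r$ cells. For each sub-formula, compute bottom-up the sets of cells on which it holds. An atom is checked on a given set in polynomial time, and a separating conjunction requires inspecting at most $3^{5r}$ pairs of disjoint sets. Hardness holds with no roots at all, since $x=\mathsf{nil}$ and $x\ne\mathsf{nil}$ encode the literals of a CNF formula. ∎

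## 7 Conclusions and Future Work

We have shown that the size of a smallest heap satisfying a BSL formula is bounded linearly in its roots, and we have determined the optimal coefficients. As a function of the variables of each sort, the worst-case number of locations is exactly (4).

The lower-order term in the heap bound for NLLs remains open, as does the exact number of locations when both variables and roots are prescribed. The path bounds of [4, Sect. 6] are derived from the old location bounds and should be revisited. Our counterexamples concern the published statements; we have not tested any implementation.

## A Proof of the Small-Model Property

**Proof (Lemma 1).** We use induction on a formula satisfied by $h$. A pure atom gives the empty tiling, and a spatial atom gives a tiling with at most one tile. For $*$, take the union of the two tilings. For a boolean connective, $h$ satisfies one of the operands, because negation is guarded.

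In a tile, the value of each field is a cell of the tile or the value of an argument of its atom. This gives the second claim. ∎

**Proof (Lemma 2).** For $F\subseteq\mathrm{dom}(h)$, put $F'=(F\setminus U)\cup U'$ if $U\subseteq F$, and $F'=F$ if $F\cap U=\emptyset$. By (A) and (B), replacing each tile $(F,\alpha)$ with $(F',\alpha)$ is a bijection from the tilings of $h$ to those of $h'$.

Call a set of cells a *block* if it is the union of some tiles of one tiling. Then $F\mapsto F'$ is a bijection between the blocks of the two heaps. Both it and its inverse preserve the empty set and disjoint unions. We prove by induction on $\psi$ that, for all blocks $F$,

$$h|_F\models\psi\iff h'|_{F'}\models\psi.$$

Pure atoms and boolean connectives are immediate. In the two remaining cases, it suffices by symmetry to argue from left to right.

- Let $\psi$ be a spatial atom. The case $F=\emptyset$ is trivial. Otherwise $(F,\psi)$ and a tiling of the complement of $F$ form a tiling of $h$. Hence $(F',\psi)$ is a tile of $h'$.
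- Let $\psi=\psi_1*\psi_2$ and $F=F_1\uplus F_2$ with $h|_{F_i}\models\psi_i$. Both parts have tilings by Lemma 1. Together with a tiling of the complement of $F$, these show that $F_1$ and $F_2$ are blocks. The induction hypothesis applies to them, and $F'=F_1'\uplus F_2'$.

If either heap satisfies a formula, then both have tilings. Their domains are then corresponding blocks, and the lemma follows. ∎

**Proof (Lemma 3).** Fix a tiling. Distinct tiles have distinct first cells, so at most $r_\sigma$ tiles have a root of sort $\sigma$.

Let $d$ be a junction that is not a root cell. Its parent is one of its predecessors. Since $d$ is not plain, it has another predecessor $c$. As $c$ is not the parent of $d$, the pointer from $c$ to $d$ belongs to a points-to tile or ends a list of the tile of $c$, possibly an empty inner list. So $d$ is the value of an argument of that tile's atom and is named.

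A tile with a root of sort $S$ has one such pointer, in the field $\mathsf n$. A tile with a root of sort $N$ has one such $\mathsf t$-pointer, and all its $\mathsf n$-pointers of this kind have the same value. Both bounds follow. ∎

**Proof (Lemma 4).** A plain cell is never the first cell of a tile. Hence, in every tiling of any heap, *the predecessor of a plain cell is its parent*. We use this fact throughout.

(1) Suppose that $c_3$ is a plain $N$-cell with a plain predecessor $c_2$, and let $c_1$ be the predecessor of $c_2$. In every tiling, $c_1,c_2,c_3$ are consecutive top cells of an $\mathsf{nls}$ tile.

The location $z$ at which the inner lists of this tile end does not depend on the tiling. Indeed, suppose that two tilings give $z\ne z'$. Each of the three $\mathsf n$-walks from $h(c_i,\mathsf n)$ visits both locations. Two of the walks visit the same one first, say $z$. Then $z$ lies on two of the inner lists ending at $z'$, which contradicts their disjointness.

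The inner lists $L_1,L_2,L_3$ of the three cells are therefore the same in all tilings. Let $U=\{c_1,c_2,c_3\}\cup L_1\cup L_2\cup L_3$, and obtain $h'$ by replacing $h|_U$ with

$$c_1\mapsto\langle\mathsf n{:}\,z,\ \mathsf t{:}\,c_2\rangle,\qquad c_2\mapsto\langle\mathsf n{:}\,z,\ \mathsf t{:}\,h(c_3,\mathsf t)\rangle.$$

Condition (A) holds: we have removed a non-first top cell with its inner list and emptied two other inner lists.

For (B), note that $h(c_3,\mathsf t)\notin\{c_2,c_3\}$, since the only predecessors of these cells are $c_1$ and $c_2$. So $c_2$ is plain in $h'$, and no $\mathsf t$-pointer of $h'$ has the value $c_3$. In any tiling of $h'$, the cells $c_1,c_2$ are thus consecutive top cells of an $\mathsf{nls}$ tile whose top list does not end at $c_3$. The inner lists of this tile end at $z$, as otherwise those of $c_1$ and $c_2$ would both contain $z$. The removed cells are outside $\mathrm{dom}(h')$, so restoring $h|_U$ gives a model of the same atom.

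By Lemma 2, $h'$ is equivalent to $h$. It has fewer cells, a contradiction.

(2) Let $d$ be a plain $S$-cell with predecessor $c$, so that $c\ne d$. Suppose that $c$ is not a root cell or is the predecessor of a plain $N$-cell. Obtain $h'$ by removing $d$ and setting $h'(c,\mathsf n)=h(d,\mathsf n)$. Let $U=\{c,d\}$ and $U'=\{c\}$.

In every tiling of $h$, the cell $c$ is the parent of $d$ in an $\mathsf{sls}$ or $\mathsf{nls}$ tile. Skipping $d$ keeps its atom true, so (A) holds.

Now take a tiling of $h'$. The tile of $c$ is not a points-to tile: either $c$ is not a root cell, or it is the parent of an $N$-cell that is still plain. Moreover, no $S$- or $N$-cell of $h'$ has the $\mathsf n$-value $d$, because $c$ was the only predecessor of $d$. So no $\mathsf n$-list of this tile ends at $d$, and reinserting $d$ after $c$ keeps the atom true. Thus (B) holds, which again contradicts minimality. ∎

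**Proof (Lemma 5).** Fix a tiling. A $D$-cell $d$ that is not a root cell has a parent, namely $h(d,\mathsf p)$, and the link from the parent to $d$ is rigid. An anonymous $D$-cell $c$ is not last in its tile. It is therefore the parent of $h(c,\mathsf n)$, and the link to that cell is rigid.

These two observations give the first claim. The parent relation has no cycles, so runs are paths. The first observation also shows that the first cell of a run is a root cell, and the second shows that the last cell is named. ∎

**Proof (Lemma 6).** Let $c\Rightarrow d\Rightarrow e$ be consecutive cells of a run, and assume that $e$ is not a root cell. Obtain $h'$ by removing $d$ and setting $h'(c,\mathsf n)=e$ and $h'(e,\mathsf p)=c$. Let $U=\{c,d,e\}$ and $U'=\{c,e\}$.

By Lemma 5, the three cells are consecutive in a $\mathsf{dls}$ tile of every tiling of $h$. So (A) holds, and by minimality (B) must fail for some tiling of $h'$. The link $c\Rightarrow e$ is rigid in $h'$, so $c$ and $e$ are consecutive in a tile $T=(F,\mathsf{dls}(x,y,x',y'))$ of this tiling. Reinserting $d$ yields a path of links in $h$ with the same first and last cells and the same two outer pointers. The atom can fail on this path only in the following two cases.

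- (i) $s(y)=d$. The last cell $b$ of $T$ then satisfies $h(b,\mathsf n)=d$ and $h(d,\mathsf p)=c\ne b$. So $b$ has no outgoing link in $h$ and is the last cell of the component of $d$.
- (ii) $s(y')=d$. The first cell $a$ of $T$ then satisfies $h(a,\mathsf p)=d$ and $h(d,\mathsf n)=e\ne a$. So $a$ has no incoming link in $h$ and is the first cell of the component of $d$.

(1) In both cases $d$ is a blocker. Thus, if $d$ is not a blocker, $e$ must be a root cell. Since $d\Rightarrow e$ is rigid, $d$ is then anonymous.

(2) Consider a path component with first cell $a$ and last cell $b$. It has at most two blockers. In any tiling, $a$ is first in its tile and $b$ is last in its tile. Hence $h(a,\mathsf p)$ and $h(b,\mathsf n)$ are named. By the semantics of $\mathsf{dls}$, the location $h(a,\mathsf p)$ is not an interior cell of the first run, and $h(b,\mathsf n)$ is not an interior cell of the last run. This settles $k=1$.

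It remains to exclude two blockers for $k=2$. In that situation, $d=h(b,\mathsf n)$ is interior to the first run and $d'=h(a,\mathsf p)$ is interior to the second. As $d$ is named and its outgoing link is rigid, the next cell is not a root cell. The construction above therefore applies to $d$ and provides a tile $T$.

Case (ii) would give $d=d'$, so case (i) holds and $b$ is the last cell of $T$. All links of the shortened first run are rigid in $h'$, so $T$ contains this run by Lemma 5. Hence $T$ starts at $a$ and covers the whole component except $d$. In particular, it contains $d'=h'(a,\mathsf p)$, contrary to the semantics of $\mathsf{dls}$. ∎

**Proof (Theorem 1 and Corollary 1).** Let $J$ be the number of junctions of sort $N$. By Lemma 3, $J\le\min(v_N,2r_N)$, and there are at most $2r_S+r_N$ junctions of sort $S$.

By Lemma 4, distinct plain cells have distinct predecessors, and each such predecessor is a root cell of sort $S$ or a junction of sort $N$. So there are at most $r_S+J$ plain cells. The number of $S$- and $N$-cells is thus at most

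$$(2r_S+r_N)+J+(r_S+J)\le3r_S+5r_N.$$

Only the plain ones can be anonymous.

Next, take a component of $D$-cells with $k$ runs, $j$ blockers, $m$ other interior cells, and $\rho$ root cells. Lemma 6(2) gives $j\le 2k/3$. By Lemmas 5 and 6, the $m$ other interior cells are exactly the anonymous cells of the component.

Their successors are $m$ distinct root cells, none of which is first in its run. Each run also begins with a root cell, so $\rho\ge k+m$. These successors are named, so each is a blocker or the last cell of a run. Hence $m\le k+j\le5k/3$, and

$$8m\le5k+5m\le5\rho.$$

The number of cells in the component is at most

$$2k+j+m\le 8k/3+m\le8\rho/3.$$

Summing over the components, there are at most $\lfloor8r_D/3\rfloor$ cells of sort $D$, and at most $\lfloor5r_D/8\rfloor$ of them are anonymous. This proves (2). There are at most $1+v$ named locations, and all anonymous ones are cells by Lemma 1. This proves (3).

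Every positive heap is equivalent to a minimal one, which gives the last sentence of the theorem. For the corollary, Lemma 4 also shows that at most $r_S+r_N$ plain cells have sort $S$ and at most $J$ have sort $N$. ∎

**Remark 1.** For a non-empty DLL, the recursive rule of [4, Fig. 1] requires only $s(y')\ne s(x')$ instead of $s(y')\notin\mathrm{dom}(h)$. Under that rule, case (ii) in the proof of Lemma 6 does not arise. Only $h(b,\mathsf n)$ then has to be counted as a blocker, so $j\le\min(1,k-1)$ and all our upper bounds remain valid.

The formula $\Gamma_2^+$ has the same models under both readings. In each of its $\mathsf{dls}$ atoms, the last argument is $\mathsf{nil}$ or is allocated by a disjoint conjunct. So $\Gamma_2^+$ refutes (1) under either reading. The lower bounds for $\Gamma_3$ and $\Gamma_3^+$, and hence the optimality of the DLL coefficients, use the semantics of Section 3.

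## B Proofs of Optimality

**Proof (Lemma 7).** In every model of $\Gamma_1$, the list contains the two distinct cells $a$ and $a'$.

In a model of $\Gamma_2$, the concatenation of the two lists satisfies $\mathsf{dls}(a,w,b',\mathsf{nil})$ unless it contains $w$. The second list ends at $w$ and so does not contain it. Hence the first list contains $a,w,a'$, and the second contains $b,b'$.

In a model of $\Gamma_3$, write $A,B,C$ also for the three lists. Since $c\in C$, the concatenation $AB$ satisfies $\mathsf{dls}(a,c,b',u)$ unless it contains $u$. As $u\notin A$, we get $u\in B$. Since $a'\in A$, the concatenation $BC$ satisfies $\mathsf{dls}(b,w,c',a')$ unless it contains $w$. As $w\notin C$, we get $w\in B$. The three lists thus contain $(a,a')$, $(b,u,w,b')$, and $(c,c')$, respectively.

Conversely, in each case the lists consisting of exactly these cells, with the prescribed outer pointers, form a model. Each negated atom fails because the cells it would have to cover include its argument $u$ or $w$.

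Formula (5) says that the list cannot be cut between two cells that are both values of variables of $\Gamma_i$. Equivalently, no two such cells are adjacent. The preceding arguments apply unchanged to $\Gamma_i^+$, and a list with $q$ such cells now has at least $2q-1$ cells. This gives $3$, $5+3$, and $3+7+3$ cells. Inserting one anonymous cell between any two neighbours within each list above gives models of $\Gamma_i^+$. ∎

**Proof (Lemma 8).** Take variables $x_i,m_i$ with indices modulo $r$. Let $\theta$ be the separating conjunction of all atoms $\mathsf{sls}(x_i,m_{i+1})$. Let $\theta_i$ result from $\theta$ by replacing

$$\mathsf{sls}(x_{i-1},m_i)*\mathsf{sls}(x_i,m_{i+1})\quad\text{with}\quad\mathsf{sls}_{\ge2}(x_{i-1},m_{i+1})*\mathsf{sls}_{\ge2}(x_i,m_i).$$

Our formula is $(\theta*\delta)\land\bigwedge_i\theta_i$, and its roots are the $x_i$. Since $r\ge3$, it holds in the heap where each $x_i$ leads through one anonymous cell to $m_i$, and $m_i$ points to $m_{i+1}$.

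Consider any model. Let $L_i$ be the list from $x_i$ to $m_{i+1}$, $P_i$ the list from $x_i$ to $m_i$, and $Q_i$ the list from $x_{i-1}$ to $m_{i+1}$. The lists $L_i$ partition the heap. Comparing $\theta$ with $\theta_i$ gives

$$|P_i|+|Q_i|=|L_i|+|L_{i-1}|.$$

Also $|P_i|\ne|L_i|$, because $m_i\ne m_{i+1}$. So one of the following holds for each $i$.

- $(a_i)$ $P_i$ is a proper prefix of $L_i$. Then $m_i\in L_i$ and $|L_i|\ge3$.
- $(b_i)$ $Q_i$ is a proper prefix of $L_{i-1}$. Then $m_{i+1}\in L_{i-1}$ and $|L_{i-1}|\ge3$.

As $r\ge3$, the lists $L_{i-1}$ and $L_{i+1}$ are disjoint. Thus $(b_i)$ excludes $(a_{i+1})$ and implies $(b_{i+1})$. It follows that $(a_i)$ holds for all $i$ or $(b_i)$ holds for all $i$. Either way, every $L_i$ has at least three cells, and all $2r$ variables denote distinct cells. ∎

**Proof (Lemma 9).** All indices range over $\{1,\dots,k\}$. We use variables $y_i,x_{ij},m_{ij}$ of sort $N$ and $z,z',a_j,u_{ij}$ of sort $S$. Put

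$$H_i=\mathsf{nls}(y_i,\mathsf{nil},z),\qquad C_j=\mathsf{sls}(a_j,z'),\qquad E_{ij}=\mathsf{nls}_{\ge2}(x_{ij},m_{ij},u_{ij}).$$

Let $\theta$ be the separating conjunction of $z\mapsto z'$, $z'\mapsto z$, and all $H_i$, $C_j$, and $E_{ij}$. Let $\theta_{ij}$ result from $\theta$ by replacing $z'\mapsto z*H_i*C_j*E_{ij}$ with

$$\mathsf{nls}(y_i,m_{ij},z)*\mathsf{sls}(a_j,u_{ij})*\mathsf{nls}(x_{ij},\mathsf{nil},z).$$

For $j\ne l$, let $\beta_{ijl}$ result from $\theta$ by replacing $z\mapsto z'*z'\mapsto z*H_i*C_j*C_l*E_{ij}*E_{il}$ with

$$\mathsf{nls}(y_i,m_{ij},z)*\mathsf{sls}(a_j,u_{ij})*\mathsf{sls}(a_l,u_{il})*\mathsf{nls}(x_{ij},m_{il},z')*\mathsf{nls}(x_{il},\mathsf{nil},z).$$

Our formula is

$$\Bigl((\theta*\delta)\land\bigwedge_{i,j}\theta_{ij}\Bigr)\land\neg\bigvee_{i,\ j\ne l}\beta_{ijl}.$$

Its roots are $y_i,x_{ij},a_j,z,z'$, so the numbers of roots and variables are as stated.

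*The formula is satisfiable.* Take the following heap, in which $\ell_{ij}$ and $e_{ij}$ are anonymous.

- The cells $z$ and $z'$ point to each other.
- For each $i$, the cells $y_i,m_{i1},\ell_{i1},\dots,m_{ik},\ell_{ik}$ form a $\mathsf t$-list ending at $\mathsf{nil}$, and all their $\mathsf n$-values are $z$.
- For each $j$, the cells $a_j,u_{1j},\dots,u_{kj}$ form an $\mathsf n$-list ending at $z'$.
- For all $i,j$, we have $x_{ij}\mapsto\langle\mathsf n{:}\,e_{ij},\mathsf t{:}\,m_{ij}\rangle$ and $e_{ij}\mapsto u_{ij}$.

This heap satisfies $\theta*\delta$. It satisfies $\theta_{ij}$ with $e_{ij},u_{ij},\dots,u_{kj},z'$ as the inner list of $x_{ij}$. It satisfies no $\beta_{ijl}$: the atom $\mathsf{nls}(x_{ij},m_{il},z')$ would have both $m_{ij}$ and $\ell_{ij}$ as top cells, and both their inner lists would contain $z$.

*Every model is large.* Fix a model, and use $H_i,C_j,E_{ij}$ also for the disjoint parts given by $\theta$. The formula $\theta_{ij}$ has three consequences.

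1. The $\mathsf t$-walk from $y_i$ visits $m_{ij}\ne\mathsf{nil}$. So $m_{ij}$ is a top cell of $H_i$.
2. The $\mathsf n$-walk from $a_j$ visits $u_{ij}\notin\{z,z'\}$. So $u_{ij}$ lies in $C_j$.
3. The only top cell of $E_{ij}$ is $x_{ij}$. Indeed, all top cells of $E_{ij}$ are top cells of $\mathsf{nls}(x_{ij},\mathsf{nil},z)$. Their inner lists in $E_{ij}$ avoid $z$ and end at $u_{ij}\ne z$. Their inner lists ending at $z$ therefore all contain $u_{ij}$, and these lists must be disjoint.

Suppose that $h(m_{ij},\mathsf t)=m_{il}$ for some $j\ne l$. We show that $\beta_{ijl}$ holds. Its first three new atoms are satisfied by the part of $H_i$ before $m_{ij}$, the part of $C_j$ before $u_{ij}$, and the part of $C_l$ before $u_{il}$. The other two are satisfied as follows.

- The atom $\mathsf{nls}(x_{ij},m_{il},z')$ has the top cells $x_{ij}$ and $m_{ij}$. The inner list of $x_{ij}$ is its list in $E_{ij}$ followed by the rest of $C_j$. The inner list of $m_{ij}$ is its list in $H_i$ followed by $z$.
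- The atom $\mathsf{nls}(x_{il},\mathsf{nil},z)$ covers $x_{il}$ and the part of $H_i$ from $m_{il}$ onwards. The inner list of $x_{il}$ is its list in $E_{il}$ followed by the rest of $C_l$ and by $z'$.

Each cell of the replaced parts is used exactly once. So $\beta_{ijl}$ holds, a contradiction.

Thus no two of $m_{i1},\dots,m_{ik}$ are adjacent on the top list of $H_i$. Including $y_i$, this list has at least $2k$ cells. Each $C_j$ has at least $k$ cells, and each $E_{ij}$ has at least two. The total is at least $2k^2+k^2+2k^2=5k^2$. ∎

**Proof (Theorem 2).** We take separating conjunctions of the formulae above over disjoint sets of variables, with $\mathsf{nil}=\mathsf{nil}$ as the empty conjunction. Such conjunctions are satisfiable, and the numbers of cells needed add up.

(1) Use $\mathsf{sls}_{\ge2}(x,\mathsf{nil})$ for each variable of sort $S$ and $\mathsf{nls}_{\ge2}(x,\mathsf{nil},\mathsf{nil})$ for each variable of sort $N$. Write $v_D=8q+e$ with $0\le e<8$, and use $q$ copies of $\Gamma_3^+$.

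Distribute the remaining $e$ variables among copies of $\Gamma_2^+$ (five variables), $\Gamma_1^+$ (two), and $x\mapsto\langle\mathsf n{:}\,\mathsf{nil},\mathsf p{:}\,\mathsf{nil}\rangle$ (one) as follows.

| $e$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Variables | 1 | 2 | 2+1 | 2+2 | 5 | 5+1 | 5+2 |
| Cells needed | 1 | 3 | 4 | 6 | 8 | 9 | 11 |

The last row equals $\lfloor13e/8\rfloor$. Adding the location $\mathsf{nil}$ gives (4).

(2) Use Lemma 8 if $r_S\ge3$. Write $r_D=3q+e$ with $0\le e<3$. Use $q$ copies of $\Gamma_3$ and, if $e>0$, one copy of $\Gamma_e$. These copies need $\lfloor8r_D/3\rfloor$ cells.

(3) Part (2) covers the coefficients of $r_S$ and $r_D$ in the bound (2). Part (1) covers those in the bound (3), since $r_\sigma\le v_\sigma$. The formulae of Lemma 9 have $r_S=o(r_N)$ and $r_D=0$. They need $(5-o(1))r_N$ cells and $v+(2-o(1))r_N$ locations, which covers the two coefficients of $r_N$. ∎

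**Proof (Theorem 3).** In a positive heap of $S$-cells, the number of chunks equals the number of named cells. Indeed, a list can be split at any named cell other than its first, and every non-empty model of a formula contains a named cell. So the atomic sub-heaps are exactly the segments that start at a named cell and stop just before the next named location. These segments are pairwise disjoint and hence all maximal. The lower bound now follows from Lemma 8.

For the upper bound, pass to an equivalent minimal heap. If a plain cell $d$ with predecessor $c$ is named, move its record to a fresh anonymous location $d'$ and redirect $c$ to $d'$. Lemma 2 applies with $U=\{c,d\}$ and $U'=\{c,d'\}$. In either heap, the second cell is plain, so the two cells are consecutive in an $\mathsf{sls}$ tile of every tiling. Renaming preserves the atom of this tile, because nothing points to $d'$ in the old heap and nothing points to $d$ in the new one.

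After repeating this step for all named plain cells, every named cell is a junction. By Lemma 3, there are at most $2r$ of them. ∎
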